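# A Short Proof of Optimality and Convergence for Muramatsu's Pivoting Procedure under Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muramatsu defined a pivot for second-order cone programs with a single cone whose leading variable is absent from the equality constraints. He showed that a nondegenerate basic solution is optimal unless one of its subproblems improves it, and that nondegenerate accumulation points of the maximum decrease strategy are optimal. We derive both results from one statement: near a nonoptimal nondegenerate basic solution, a single fixed step takes every basic solution of the same basis below its objective value. The proof needs no tableau formulas, derivatives, or limits of subproblems, and it does not assume dual feasibility. We also show that accumulation points need not exist. However, if the dual is feasible, then along any uniformly nondegenerate subsequence the multipliers are bounded and accumulate only at dual optimal solutions.

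**Key words:** Second-order Cone Programming, Pivot, Convex Simplex Method, Global Convergence

## 1. Introduction

Second-order cone programming (SOCP) extends linear programming (LP) by allowing constraints that bound a Euclidean norm by an affine function (see Alizadeh and Goldfarb [1]). It is usually solved by interior-point methods, but simplex-type methods are attractive when many similar problems must be solved. Muramatsu [5] carried dictionaries and pivots over to a class of SOCP. Later, Hayashi, Okuno and Ito [4] gave a method based on semi-infinite programming, and Atamtürk and Gómez [2] gave one based on quadratic programming.

The main result of [5] has two parts. Call a dictionary *nondegenerate* if its sign-constrained basic variables are positive and its cone variable is nonzero.

- At a nondegenerate dictionary, a pivot strictly lowers the objective value. If no subproblem gives an improvement, the basic solution and an explicit dual vector are optimal [5, Lemma 4 and Theorem 5].
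- Suppose that the dual is feasible and that the maximum decrease strategy runs forever. Then every nondegenerate accumulation point of its dictionaries is optimal [5, Theorem 9].

The only proof we know is the original one. It updates the dictionary in four cases, differentiates two kinds of subproblems, and checks the dual solution block by block. Convergence then takes a separate perturbation argument. That argument compares the subproblems of the iterates with those of the limit, using the continuity of the ratio test and the fact that the decreases tend to zero.

In this paper, we prove the optimality criterion in a form that makes the perturbation argument unnecessary. Recall that in LP, either the simplex multiplier is dual feasible, or a reduced cost of the wrong sign gives a descent direction. The same holds here. At a nondegenerate point, a short step in that direction is feasible and improving by *strict* inequalities, so the identical step works from nearby basic solutions (Theorem 2). Applied at the point itself, this gives the optimality criterion. Applied at the iterates approaching it, this gives convergence. The four kinds of pivot are covered by one column exchange (Lemma 1).

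The ingredients have a history. Line search along simplex directions is the idea of the convex simplex method of Zangwill [7], which has a different entering rule. Proving convergence from descent throughout a neighborhood is the scheme of Polak [6]. Chen, He, Li and Zhang [3] compare a greedy step with a fixed trial point, for problems over a product of sets. The quadratic bound on the norm in Section 5 is standard, and also underlies [2]. Our contribution is the short route that these ideas give to the theorems of [5], together with Section 8. No result of the cited papers is used in the proofs.

Sections 2 to 4 describe the dictionary, the subproblems and the pivot of [5]. Section 5 proves optimality, and Section 7 proves convergence. The other two sections are not needed for these proofs: Section 6 covers the apex of the cone, and Section 8 corrects a boundedness claim in [5].

The problem and its dual are

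$$
\langle P\rangle\ \begin{cases}\text{minimize} & c^Tx+d^Tu+u_0\\ \text{subject to} & Ax+Ru=b,\\ & x\ge 0,\ u_0\ge\|u\|,\end{cases}
\qquad
\langle D\rangle\ \begin{cases}\text{maximize} & b^Ty\\ \text{subject to} & s=c-A^Ty,\ z=d-R^Ty,\\ & s\ge0,\ \|z\|\le 1,\end{cases}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^r$, $b\in\mathbb R^m$, and $M=[A\ R]$ has rank $m$. Optimal solutions and the basic solutions of [5] have $u_0=\|u\|$. We therefore write $w=(x,u)$ and regard $\langle P\rangle$ as the minimization of

$$f(w)=c^Tx+d^Tu+\|u\|$$

subject to $Mw=b$ and $x\ge0$. For any $y$, feasible or not, with slacks $s$ and $z$,

$$f(w)=b^Ty+s^Tx+z^Tu+\|u\|\qquad\text{whenever } Mw=b. \tag{1}$$

If $w$ and $y$ are feasible, then (1) and the Cauchy–Schwarz inequality give $f(w)\ge b^Ty$. Thus both are optimal when equality holds.

**Notation.** The indices of $x$ and those of $u$ are regarded as disjoint sets. Subscripts select components of a vector or columns of a matrix. The norm is Euclidean.

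## 2. The Dictionary

Split the indices of $x$ into $B$ and $N$, and those of $u$ into $B'$ and $N'$. The set $\beta=B\cup B'$ is a *basis* if $G=M_\beta$ is square and invertible. A *basic solution* of $\beta$ is a point $w$ with $Mw=b$ and $x_N=0$. It is an affine function of its *displacement vector* $u_{N'}$, which may be chosen freely.

A *dictionary* is determined by a basis and one of its basic solutions, so we identify it with the pair $(\beta,\tilde w)$. It is *feasible* if $\tilde x_B\ge0$, and *nondegenerate* if $\tilde x_B>0$ and $\tilde u\ne0$.

For each nonbasic index $j\in N\cup N'$, define the direction $p^j$ by

$$p^j_\beta=-G^{-1}M_j,\qquad p^j_j=1,\qquad p^j_i=0\ \text{ for the other nonbasic } i.$$

Then $Mp^j=0$. Note that $p^j$ depends on the basis but not on the basic solution.

## 3. The Subproblems

A feasible dictionary $(\beta,\tilde w)$ has one subproblem for each nonbasic $j$:

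$$\langle E_j\rangle\qquad \text{minimize } f(\tilde w+tp^j)\quad\text{subject to}\quad \tilde x_B+tp^j_B\ge0,\quad t\ge0\text{ if } j\in N.$$

The constraints say exactly that $\tilde w+tp^j$ is feasible for $\langle P\rangle$. In particular, if $\langle E_j\rangle$ is unbounded, so is $\langle P\rangle$. We call $\langle E_j\rangle$ *trivial* if $t=0$ is optimal.

These are the subproblems $\langle S_j\rangle$ ($j\in N$) and $\langle Z_j\rangle$ ($j\in N'$) of [5], with $u_0$ eliminated and the common constant $c^T\tilde x+d^T\tilde u$ added to the objective.

## 4. The Pivot

Suppose that $\langle E_j\rangle$ is nontrivial and has an optimal solution $t^*$. The *pivot* replaces $(\beta,\tilde w)$ by

$$\beta^+=(\beta\cup\{j\})\setminus\{l\},\qquad w^+=\tilde w+t^*p^j.$$

The leaving index $l$ is chosen among the indices with $p^j_l\neq0$. We take $l\in B$ with $x^+_l=0$ if there is one. Otherwise we take $l\in B'$ when $j\in N$, and $l=j$ when $j\in N'$. These choices are the four cases of [5, Section 4].

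**Lemma 1.** *If a nontrivial subproblem of a feasible dictionary has an optimal solution, then a leaving index exists, $(\beta^+,w^+)$ is a feasible dictionary, and $f(w^+)<f(\tilde w)$.*

Proof: Feasibility of $w^+$ and the strict decrease follow from the choice of $t^*$.

Suppose that there is no leaving index. Then $j\in N$ and the $u$-part of $p^j$ is zero, so $f(\tilde w+tp^j)$ is affine in $t$. Moreover, $t^*>0$, and $x^+_l>0$ for all $l\in B$ with $p^j_l\ne0$, so $t^*$ is interior to the feasible interval. An affine function with an interior minimum is constant, which contradicts nontriviality.

If $l=j$, the basis is unchanged. Otherwise, since $p^j_l\ne0$, the relation $Mp^j=0$ expresses $M_l$ by the $m$ columns in $\beta^+$. These columns therefore span $\mathbb R^m$. Finally, $w^+$ is a basic solution of $\beta^+$, because $x_i^+=0$ for $i\in N\setminus\{j\}$, and $x^+_l=0$ if $l\in B$. □

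## 5. The Optimality

Let $(\beta,\tilde w)$ be nondegenerate, and put $\omega=\tilde u/\|\tilde u\|$. The *multiplier* of the dictionary is

$$y=G^{-T}\begin{pmatrix}c_B\\ d_{B'}+\omega_{B'}\end{pmatrix}. \tag{2}$$

Let $s,z$ be its slacks, and put $h=(s,\ z+\omega)$. Then (2) says that $h_\beta=0$, and (1) reads

$$f(w)=b^Ty+h^Tw+\bigl(\|u\|-\omega^Tu\bigr).$$

The term in parentheses vanishes at $\tilde u$. It is at most $\|u-\tilde u\|^2/(2\|\tilde u\|)$, because $2\|u\|\|\tilde u\|\le\|u\|^2+\|\tilde u\|^2$. Since $h^Tp^j=h_j$, we obtain, for every nonbasic $j$ and every real $t$,

$$f(\tilde w+tp^j)\le f(\tilde w)+t\,h_j+\frac{t^2\|p^j\|^2}{2\|\tilde u\|}. \tag{3}$$

**Theorem 2.** *For a nondegenerate dictionary $(\beta,\tilde w)$, one of the following holds.*

*(a) The point $\tilde w$ is optimal for $\langle P\rangle$ and the multiplier $y$ is optimal for $\langle D\rangle$, with $s_B=0$, $z=-\omega$ and $f(\tilde w)=b^Ty$.*

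*(b) There are a nonbasic index $j$ and a number $t$ such that, for every basic solution $w$ of $\beta$ sufficiently near $\tilde w$, the point $w+tp^j$ is feasible and*

$$f(w+tp^j)<f(\tilde w).$$

Proof: If $h_N\ge0$ and $h_{N'}=0$, then $s\ge0$ and $z=-\omega$, so $y$ is feasible. Also $s^T\tilde x=0$ and $z^T\tilde u+\|\tilde u\|=0$. Hence $f(\tilde w)=b^Ty$ by (1), and (a) holds.

Otherwise, there are a nonbasic $j$ and a number $t$, positive if $j\in N$, with $th_j<0$. By (3) and $\tilde x_B>0$, we can fix $|t|$ so small that

$$f(w+tp^j)<f(\tilde w)\qquad\text{and}\qquad x_B+tp^j_B>0$$

hold at $w=\tilde w$. By continuity, they hold for all $w$ near $\tilde w$. This gives (b). □

**Corollary 3** ([5, Theorem 5])**.** *If all subproblems of a nondegenerate dictionary are trivial, then its basic solution and its multiplier (2) are optimal and complementary, as in (a).*

Proof: Alternative (b) with $w=\tilde w$ would make $\langle E_j\rangle$ nontrivial. □

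## 6. The Case $\tilde u=0$

At the apex of the cone, [5] works under the assumption that $B'=\emptyset$ and $\tilde x_B>0$. Its conclusions for this case also follow from (1).

**Theorem 4** ([5, Section 6])**.** *Let $(\beta,\tilde w)$ be a dictionary with $\tilde u=0$, $B'=\emptyset$ and $\tilde x_B>0$. Let $s,z$ be the slacks of $y=G^{-T}c_B$. If $s\ge0$ and $\|z\|\le1$, then $\tilde w$ is optimal. Otherwise, either $\langle P\rangle$ is unbounded, or one exchange gives a feasible dictionary of smaller value.*

Proof: Since $s_B=0$, (1) gives $f(\tilde w)=b^Ty$. This proves the first claim.

If $s_i<0$ for some $i\in N$, put $p=p^i$. If not, then $\|z\|>1$, and we put $p=-\sum_{j\in N'}z_jp^j$. The $u$-part of $p$ is $0$ or $-z$, respectively. By (1), $f(\tilde w+tp)$ is affine in $t\ge0$, with negative slope $s_i$ or $\|z\|-\|z\|^2$.

If every $t\ge0$ is feasible, $\langle P\rangle$ is unbounded. Otherwise the largest feasible $t$ is positive, and it makes $x_l=0$ for some $l\in B$ with $p_l<0$. One of the directions $p^j$ that make up $p$ has $p^j_l\neq0$. Exchanging $l$ for $j$ gives a feasible dictionary at this point, as in the proof of Lemma 1. □

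## 7. Global Convergence

The algorithm of [5] is the following.

**Maximum Decrease Strategy (MDS)**

STEP 0 Start from a feasible dictionary.

STEP 1 Stop if all subproblems are trivial, or if one is unbounded.

STEP 2 Pivot on a subproblem with the least optimal value, and return to Step 1.

Step 2 presupposes that this value is attained. As in [5], we study runs that produce an infinite sequence of dictionaries $(\beta_k,w^k)$. The values $f(w^k)$ decrease, and the choice in Step 2 means that

$$f(w^{k+1})\le f(w^k+tp^j) \tag{4}$$

whenever $p^j$ is a direction of $\beta_k$ and $w^k+tp^j$ is feasible.

The next theorem is [5, Theorem 9], without the assumption that $\langle D\rangle$ is feasible.

**Theorem 5.** *In an infinite run of MDS, suppose that $\beta_k=\beta$ and $u^k_{N'}\to u^*_{N'}$ along an infinite set $L$ of iterations. Let $w^*$ be the basic solution of $\beta$ with displacement vector $u^*_{N'}$. If $x^*_B>0$ and $u^*\ne0$, then $w^*$ is optimal for $\langle P\rangle$, and its multiplier is optimal for $\langle D\rangle$.*

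Proof: Since $w^k\to w^*$ along $L$ and the values decrease, $f(w^k)\ge f(w^*)$ for every $k$. If Theorem 2(b) held at $(\beta,w^*)$, then (4) would give $f(w^{k+1})<f(w^*)$ for large $k\in L$. Hence (a) holds. □

## 8. Unbounded Sequences

Before Theorem 9, it is asserted in [5] that the initial objective value bounds the displacement vectors, so that an accumulation point always exists. Boundedness does hold if $\langle D\rangle$ has a feasible $y$ with $\|z\|<1$, since (1) then gives

$$(1-\|z\|)\,\|u^k\|\le f(w^0)-b^Ty.$$

This covers the quadratic programs of [5], where $c=0$, $d=0$, and we may take $y=0$. Dual feasibility alone is not enough.

**Example.** Minimize $\|u\|-(u_1+u_2)/\sqrt2$ over $x_1\ge0$ and $u\in\mathbb R^3$, subject to $x_1=1$ and $u_3=1$. The vector $y=0$ is dual feasible. The basic variables are always $x_1$ and $u_3$, and every dictionary is nondegenerate. The subproblem for $u_1$ has the unique solution $u_1=\sqrt{u_2^2+1}$, and symmetrically for $u_2$. Starting from $u_1=u_2=0$, MDS alternates between the two variables. After $k\ge1$ pivots, $\{u_1,u_2\}=\{\sqrt k,\sqrt{k-1}\}$. Thus there is no accumulation point.

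The existence of the limit in Theorem 5 is therefore a hypothesis that cannot be dropped. The multipliers, however, depend only on the basis and on a unit vector, and for them no boundedness assumption is needed.

**Theorem 6.** *Assume that $\langle D\rangle$ is feasible. In an infinite run of MDS, suppose that there are $\varepsilon>0$ and an infinite set $L$ such that $\|u^k\|$ and all basic components of $x^k$ are at least $\varepsilon$ for $k\in L$. Then the multipliers $y^k$ $(k\in L)$ are bounded, and each of their accumulation points is optimal for $\langle D\rangle$.*

Proof: Put $\omega^k=u^k/\|u^k\|$. Boundedness follows from (2), as there are finitely many bases. Let $y$ be an accumulation point, with slacks $s,z$. Shrink $L$ so that $y^k\to y$, $\omega^k\to\omega$ and $\beta_k=\beta$ along $L$. Then the vectors $h^k$ of Section 5 converge to $h=(s,z+\omega)$, and $h_\beta=0$.

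Fix a nonbasic $j$ and a number $t$ with $|t|\,\|p^j\|\le\varepsilon$, where $t\ge0$ if $j\in N$. For $k\in L$, the point $w^k+tp^j$ is feasible, so (3) and (4) give

$$f(w^{k+1})-f(w^k)\le t\,h^k_j+\frac{t^2\|p^j\|^2}{2\varepsilon}.$$

The left side tends to zero, because the values decrease and are bounded below by dual feasibility. Thus $0\le th_j+t^2\|p^j\|^2/(2\varepsilon)$ for all such $t$. This forces $h_N\ge0$ and $h_{N'}=0$. Hence $s\ge0$ and $z=-\omega$, so $y$ is feasible.

Let $y'$ be any dual feasible vector, with slacks $s',z'$. For $k\in L$, apply (1) at $w^k$ to both $y$ and $y'$. Since $s^Tx^k=0$, we get

$$b^Ty-b^Ty'=s'^Tx^k+\|u^k\|\,(z'+\omega)^T\omega^k.$$

The first term is nonnegative. The second is zero if $z'=-\omega$. Otherwise, $\|z'\|\le1=\|\omega\|$ implies $(z'+\omega)^T\omega>0$, so the second term is positive for large $k\in L$. In either case, $b^Ty\ge b^Ty'$. □

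## 9. Concluding Remarks

The optimality criterion and the convergence theorem of [5] are two applications of Theorem 2. The proof of Theorem 5 uses only that the values never increase and that (4) holds at nondegenerate dictionaries. It therefore remains valid if other descent steps, such as those of Section 6, are taken at the remaining dictionaries.

As in [5], degenerate accumulation points are not covered. Theorem 6 concerns only the multipliers, and we have not shown that the primal values tend to the infimum when the iterates are unbounded.
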